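# Nearly Vacuous Bounds on Identified Causal Effects: The Limits of Stratifying a Continuous Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far linear programming bounds on a causal effect can be improved when compliance is imperfect and the outcome is continuous. The program of Zhang and Bareinboim (2021) uses the outcome only through its conditional means. A natural refinement divides the outcome range into strata, chosen with knowledge of the observational distribution, and matches moments within each stratum. We show that in the worst case this gains almost nothing until the number of strata is factorial in the number $m$ of instrument levels.

Throughout, the treatment is binary and the outcome lies in $[0,1]$. For every $m>40$ and every finite list of moments fixed in advance, we construct a distribution that identifies the mean outcome under treatment. Yet every choice of fewer than $(m-8)!$ strata leaves all of $[20/m,\,1-20/m]$ feasible. The number of strata is optimal up to a polynomial factor in $m$, and the margin $20/m$ is optimal up to a constant. We also show that the worst-case Lipschitz constant of the sharp bounds, in total variation, is $2^{2^{m+O(\log m)}}$. Finally, for $m\ge 100$ the example separates bounded from logarithmic regret in a two-armed bandit.

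## Introduction

A randomized trial controls which treatment a subject is assigned, but often cannot control which treatment the subject takes. The assignment then serves only as an *instrumental variable*, and the causal effect is in general known only up to an interval. Early intervals are due to (Robins 1989; Manski 1990). For binary variables, (Balke and Pearl 1997) obtained the sharp interval by linear programming. The model with arbitrary finite domains is characterized in (Song et al. 2024).

With a continuous outcome, the corresponding program has infinitely many variables. (Zhang and Bareinboim 2021) proposed a finite program whose unknowns are the probabilities of the compliance types and the mean outcomes within each type. They used the resulting bounds to speed up bandit algorithms. Their program is optimal given the conditional means that it reads. The full outcome distribution can say more, as is visible in the identification regions of (Kitagawa 2021). Recent methods recover this information by refining an outcome grid (Semenova, Khandamiryan, and Korobka 2026, Appendix E), or by adapting the grid to the data (Mirzanejad 2026).

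One might expect such refinements to give a gradual trade-off, in which a moderate number of well-chosen strata recovers most of the information. We show that no such guarantee holds. Our contributions, all for a binary treatment and an instrument with $m$ levels, are the following. (1) For $m>40$ and any prespecified moments, we construct a model whose causal effect is identified, while all bounds based on fewer than $(m-8)!$ outcome strata are nearly vacuous. (2) We show that both the number of strata and the width in this result are nearly optimal. (3) We show that the worst-case sensitivity of the sharp bounds to the data is doubly exponential in $m$, and we determine the leading term of the second exponent. (4) For $m\ge100$, we show that in our model the stratified data force logarithmic regret on every consistent bandit algorithm, whereas the sharp bounds give bounded regret. All proofs are in the appendix.

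## Preliminaries

The instrument $Z$ takes values in a set $\mathcal Z$ of $m$ *levels*. The treatment is $X\in\{0,1\}$ and the outcome is $Y\in[0,1]$. The *type* of a subject is the set $S=\{z:X_z=1\}$ of assignments under which the subject takes the treatment. An *instrumental variable (IV) model* is a joint law of $(S,Y_0,Y_1)$, independent of $Z$. Its observational distribution is

$$
\begin{aligned}
P(X=1,Y\in A\mid z)&=\Pr(z\in S,\ Y_1\in A),\\
P(X=0,Y\in A\mid z)&=\Pr(z\notin S,\ Y_0\in A).
\end{aligned}\tag{1}
$$

To specify a model, it suffices to give laws of $(S,Y_0)$ and $(S,Y_1)$ with the same law of $S$. One then takes $Y_0$ and $Y_1$ independent given $S$, as in the restricted IV model of (Zhang and Bareinboim 2021).

We consider only distributions $P$ that arise from some IV model. The *sharp bound* $[l(P),h(P)]$ consists of the infimum and supremum of $E[Y_1]$ over all IV models that induce $P$.

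We write $[S]$ for the unit mass at $S$, and $S+z$ and $S-z$ for adding and removing a level. For a signed measure $\alpha$ and a function $f$ on types, let $\alpha\cdot f=\sum_S\alpha(S)f(S)$. The *margins* of $\alpha$ are the numbers $\alpha\{S:z\in S\}$. A function is *affine* if it has the form $S\mapsto \gamma+\sum_{z\in S}\gamma_z$. A *face* is a family of the form $\{S:S'\subseteq S\subseteq S''\}$.

## Limits of Stratified Causal Bounds

### Stratified Bounds

A *feature map* is a bounded Borel function $\phi:[0,1]\to\mathbb R^d$ whose first two coordinates are $1$ and $y$. It may, for example, list all powers of $y$ up to some degree.

**Definition 1 (Stratified Bound).** A *stratification* is a pair $\mathcal B=(\mathcal B_0,\mathcal B_1)$ of finite Borel partitions of $[0,1]$. Given $\phi$, the *summary* of $P$ is the collection

$$
E\big[\phi(Y)\,I_{\{X=x,\,Y\in B\}}\mid z\big],\qquad x\in\{0,1\},\ B\in\mathcal B_x,\ z\in\mathcal Z .
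$$

The *stratified bound* $[l^{\mathcal B},h^{\mathcal B}]$ consists of the infimum and supremum of $E[Y_1]$ over all IV models with this summary.

Every valid interval computed from the summary contains $[l^{\mathcal B},h^{\mathcal B}]$. The strata need not be intervals, and they may depend on $P$.

With one stratum and $\phi=(1,y)$, Def. 1 gives the program of (Zhang and Bareinboim 2021, Eq. 7). Indeed, every model with that summary gives a feasible point of their program. Conversely, every feasible point is realized by a model whose potential outcomes are constant within types.

### A Factorial Lower Bound

Our main result is the following.

**Theorem 1.** *Let $m>40$ and fix a feature map $\phi$. There is an IV model $M$, in which $Y_0$ and $Y_1$ have densities, whose observational distribution $P$ has the following properties.*

*(a) $P$ identifies the law of $Y_0$ and the law of $Y_1$, and $l(P)=h(P)=1/2$.*

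*(b) Every stratification with $|\mathcal B_0|<(m-8)!$ satisfies*

$$
l^{\mathcal B}\le 20/m,\qquad h^{\mathcal B}\ge 1-20/m .
$$

*This remains true if the measures $P(X=1,dy\mid z)$ are added to the summary in full.*

*(c) Let $\bar Y$ be drawn from $Y$ by a Markov kernel that has fewer than $(m-8)!$ output values in $[0,1]$ and satisfies $E[\bar Y\mid Y=y]=y$. Then the sharp bound computed from $P(x,\bar y\mid z)$ also contains $[20/m,\,1-20/m]$.*

In Thm. 1 the distribution is chosen before the strata, so adapting the strata to the data cannot avoid the loss. The next result shows that there is little room to strengthen it.

**Theorem 2.** *Let $m\ge2$ and $\phi=(1,y)$, and let $P$ arise from an IV model.*

*(a) If $l(P)=h(P)$, then the bound with one stratum has width at most $1-1/m$.*

*(b) Some stratification with $|\mathcal B_0|\le m!$ and $|\mathcal B_1|\le(m+1)!$ satisfies $h^{\mathcal B}=h(P)$. Another, within the same size limits, satisfies $l^{\mathcal B}=l(P)$.*

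Among distributions that identify the effect, the worst-case width of the original program is therefore $1-\Theta(1/m)$. It is still $1-\Theta(1/m)$ with the best $(m-8)!-1$ strata. With polynomially more strata, either endpoint can be made exact.

The feature map in Thm. 1 must be fixed before $P$. The proof of Thm. 2 gives $2m$ features, tailored to $P$, that recover $h(P)$ with one stratum. Thm. 1 thus limits a class of summaries and makes no claim about the running time of arbitrary algorithms.

**Comparison with Existing Results.** The closest earlier result is (Mirzanejad 2026, Thm. 5). It gives a binary instrument and a four-valued outcome for which one prescribed compression turns an identified average treatment effect into an interval of width one. Retaining all four values repairs that example, and it is used there to motivate adaptive refinement. Thm. 1 obtains nearly the same width against all stratifications, and all mean-preserving compressions, below a factorial size. (Boushehrian et al. 2026) show that exact symbolic bounds need a number of terms exponential in the size of the outcome domain. That result concerns exact formulas and does not limit the accuracy of coarser bounds.

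Our construction uses two familiar ideas. Nested sets maximize all intersection probabilities for given margins, as in the Fréchet bounds and (Lovász 1983). Linear systems with small integer coefficients can be very badly conditioned (Alon and Vũ 1997). The work lies in realizing both effects in one IV model with only eight additional levels, and in making them move almost the whole population.

### The Construction

In our model, most subjects have a very small type and an intermediate value of $Y_1$. A small group has a large type and $Y_1$ near $1$. The treated data cannot distinguish this population from one in which the two roles are reversed. The reversal slightly raises a certain potential function on types, and the untreated data forbid any such increase. Once two of $(m-8)!$ untreated groups are confused, the increase becomes possible.

**Levels and Heights.** Let $n=m-8$, $N=\{1,\dots,n\}$ and $J=2^n$. Put

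$$
D=N\cup\{s,c_0,c_0',c_1,c_1'\},\qquad \mathcal Z=D\cup\{a,t,b\}.
$$

List the subsets of $N$ as $L_0,\dots,L_{J-1}$ so that consecutive sets differ in one element, $L_0=\{1\}$ and $L_{J-1}=\emptyset$. The reflected Gray code, read backwards, is such a list. Give $L_j$ *rank* $j$. For $K\subseteq N$, give $K+s$ rank $J+|K|$. Every ranked set of rank $j>0$ differs in one element from a set of rank $j-1$.

Define a *height* $g$ on the subsets of $D$. If $L\subseteq N+s$ has rank $j$, let

$$
g(L)=2^j,\qquad
g(L+c_i)=g(L+c_i')=\begin{cases}2^j& i\equiv j \pmod 2,\\ 2^{j-1}&\text{otherwise.}\end{cases}\tag{2}
$$

Let $g=0$ on sets that contain at least two of $c_0,c_0',c_1,c_1'$.

**Types and Exchanges.** The *inner* types are $L+a$ and $L+a+t$ for $L\subseteq D$. The *plain* types are the singletons $\{z\}$ with $z\in D$, together with $\{1,t\}$, $D$ and $D+t$. A type is *admissible* if it is inner or plain. No admissible type is empty or contains $b$.

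Define the potential $f$ by $f(L+a)=g(L)$ for $L\subseteq D$, by $f(\{1\})=1$, and by $f=0$ on all other admissible types. Define $\psi(S)=|S\cap D|$ on plain types and $\psi=0$ on inner types.

A face is *flat* if its members are admissible and both $f$ and $\psi$ are affine on it. An *exchange* is a signed measure $\eta=\eta^+-\eta^-$, carried by a flat face, whose total mass and margins are zero. Its *cost* is the mass of its negative part $\eta^-$.

For $K\subseteq N$, write $\overline K=K+s+a$. A *swap* is a triple $\omega=(K,K',u)$ with $K,K'\subseteq N$, $|K|=|K'|$ and $u\in K\setminus K'$. Let

$$
\begin{aligned}
\Sigma_\omega&=[\,\overline{K-u}\,]+[\,\overline{K'+u}\,]-[\,\overline K\,]-[\,\overline{K'}\,],\\
\Gamma&=[\{1\}]-[\{1,t\}]-[D]+[D+t].
\end{aligned}
$$

The measure $\Gamma$ is the change in types that the reversal requires. A minute amount of any swap is enough to produce it.

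**Lemma 1.** *There is a finite list $\mathcal E$ of exchanges, of total cost at most $18$, with the following property. For each swap $\omega$ there are a number $\delta_\omega\in(0,2^{-J}]$ and a finite list $\mathcal E_\omega$ of exchanges, of total cost at most $128\cdot2^{-J}$, such that*

$$
\Gamma=\delta_\omega\Sigma_\omega+\sum_{\eta\in\mathcal E}\eta+\sum_{\eta\in\mathcal E_\omega}\eta .\tag{3}
$$

*Restricted to plain types, the negative parts of all the listed exchanges sum to $[\{1,t\}]+[D]$.*

**The Model.** The *untreated classes* $\alpha_i$ are the following measures on types.

1. For each nonzero entry $\eta$ of $\mathcal E$ and of every $\mathcal E_\omega$, there is a class $\eta^-$.
2. There is a class $[\{z\}]$ for each $z\in D-1$, and a class $[D]$.
3. For each permutation $\pi$ of $N$, with $K^\pi_k=\{\pi(1),\dots,\pi(k)\}$, there is a class
$$\alpha_\pi=\frac1{2(n+1)!}\sum_{k=0}^n\big[\,\overline{K^\pi_k}\,\big].$$

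Let $w=\sum_i\alpha_i$, and let $W$ be its total mass. There are at most $n4^n$ swaps, and $128\,n4^n2^{-J}\le 1/2$ because $n\ge33$. The three kinds of classes therefore have masses at most $18.5$, exactly $m-3$, and exactly $1/2$. Hence $1\le W\le m+16$.

The *treated classes* $\beta_j$ are

$$
\beta_\circ=[\{1,t\}]+\sum_{z\in D-1}[\{z\}],\qquad \beta_+=[D],\qquad\beta_-=[D],
$$

together with $\beta_S=w(S)[S]$ for each inner type $S$ with $w(S)>0$. By Lem. 1, $\sum_j\beta_j=w$.

Given probability measures $\rho_i$ and $\sigma_j$ on $[0,1]$, define $M$ by

$$
(S,Y_0)\sim \frac1W\sum_i\alpha_i\otimes\rho_i,\qquad
(S,Y_1)\sim \frac1W\sum_j\beta_j\otimes\sigma_j .\tag{4}
$$

Let $P$ be its observational distribution. When the outcome reveals the class, the effect is identified.

**Lemma 2.** *Suppose the $\rho_i$ are carried by pairwise disjoint Borel sets, and so are the $\sigma_j$. Then every IV model that induces $P$ has the same law of $Y_0$, and the same law of $Y_1$, as $M$.*

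A slight confusion between two permutation classes destroys this identification.

**Lemma 3.** *Let the $\rho_i$ and $\sigma_j$ be arbitrary. Let $\pi\ne\pi'$, and let $\tau\le2(n!)^4\rho_\pi$ and $\tau'\le 2(n!)^4\rho_{\pi'}$ be probability measures. Then there are IV models $M^+$ and $M^-$, a level $u$, and $\delta\in(0,2^{-J}]$ such that:*

*(a) both models induce the distribution obtained from $P$ by adding $\delta(\tau-\tau')$ to $P(X=0,dy\mid u)$;*

*(b) both models have the same law of $Y_0$ as $M$;*

*(c) the law of $Y_1$ in $M^\pm$ is at least $(1-19/m)\,\sigma_\pm$, as a measure.*

It remains to choose the $\rho_\pi$ so that every small stratification causes such a confusion, despite the features $\phi$.

**Lemma 4.** *Fix a feature map $\phi$, an interval $I\subseteq[0,1]$ of positive length, and $k\ge2$. There are probability measures $\rho_1,\dots,\rho_k$ with densities, carried by disjoint subsets of $I$, with the following property. For every Borel partition of $[0,1]$ into fewer than $k$ cells, there are $i\ne i'$ and probability measures $\tau\le2k^4\rho_i$ and $\tau'\le 2k^4\rho_{i'}$, carried by a common cell, with $\int\phi\,d\tau=\int\phi\,d\tau'$.*

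### Estimation from Finite Samples

The construction also limits what can be learned from raw observations. Let $\mathrm{TV}(P,P')$ be the largest total variation distance between $P(\cdot\mid z)$ and $P'(\cdot\mid z)$ over all levels $z$.

**Theorem 3.** *(a) For $m>40$, there are IV models whose observational distributions $P$ and $P'$ satisfy*

$$
\mathrm{TV}(P,P')\le2^{-2^{m-8}},\qquad l(P)=h(P)=\tfrac12,\qquad l(P')\le\tfrac{20}m,\qquad h(P')\ge1-\tfrac{20}m .
$$

*(b) For $m\ge2$, any $P$ and $P'$ arising from IV models satisfy*

$$
|h(P)-h(P')|\le 2^{m^22^{m+1}}\,\mathrm{TV}(P,P'),
$$

*and the same holds for $l$.*

For $m>40$, the best Lipschitz constant $C_m$ of the sharp bounds thus satisfies

$$m-9\le\log_2\log_2C_m\le m+1+2\log_2m .$$

Part (a) has a direct consequence for inference. Consider a confidence interval, computed from $k$ independent observations, that covers $E[Y_1]$ with probability at least $1-\varepsilon$ in every model inducing $P'$. Under $P'$ it contains $[20/m,1-20/m]$ with probability at least $1-2\varepsilon$. Under $P$, where the effect is identified, it therefore contains this range with probability at least $1-2\varepsilon-k\,2^{-2^{m-8}}$.

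Part (b) shows that vanishing densities are not the source of the gap in Thm. 1. Mix $M$ and $M^\pm$, with weight $\varepsilon$, with the model in which $S$, $Y_0$ and $Y_1$ are independent and uniform. All observational densities become positive. The inequalities of Thm. 1(b) hold up to $\varepsilon$, while the sharp width tends to zero with $\varepsilon$.

## Bandit Algorithms with Stratified Bounds

We now consider the two-armed bandit in which arm $x$ returns a draw from the law of $Y_x$. Let $E[R_T]$ be the cumulative regret after $T$ rounds. An algorithm is *consistent* on a set of models if, in each of them, $E[R_T]=o(T^\gamma)$ for every $\gamma>0$. The kl-UCB$^c$ algorithm of (Zhang and Bareinboim 2021) pulls each arm once. It then plays the arm with the largest confidence index, after clipping each index to that arm's causal bound.

**Theorem 4.** *Let $m\ge100$ and fix $\phi$. The model $M$ of Thm. 1 can be chosen so that the following hold.*

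*(a) Given the sharp bounds for both arms, kl-UCB$^c$ has $E[R_T]\le0.2$ in $M$ for all $T$.*

*(b) Fix a stratification with $|\mathcal B_0|<(m-8)!$. Every algorithm that is consistent on the models sharing the summary of $M$ satisfies, in $M$,*

$$\liminf_{T\to\infty}E[R_T]/\log T\ge0.1 .$$

Part (b) covers every way of using the summary, including methods that do not rely on clipping.

## Conclusions

We asked how much the moment program for a continuous outcome can be improved by stratifying the outcome. For a binary treatment and prespecified moments, the worst-case bound remains nearly vacuous below $(m-8)!$ strata, even when the effect is identified and the strata are chosen optimally. The same example shows that sharp bounds can be doubly exponentially sensitive to the data. These are worst-case results for instruments with many levels, and we have not optimized the constants $8$ and $20$. They imply that any guarantee of approximate sharpness with few strata must rest on assumptions beyond the IV model.

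## Appendix. Proofs

### Proofs of Lemmas 1–4

*Proof of Lemma 1.* For $L\subseteq D$, let

$$\langle L\rangle=[L+a]-[L+a+t],\qquad e(L)=\langle L\rangle-\langle D\rangle .$$

Write $\alpha\approx_\gamma\alpha'$ if $\alpha-\alpha'$ is a finite sum of exchanges on faces of inner types, with total cost at most $\gamma$. This relation is symmetric. Costs add when relations are added or chained, and scale by the absolute value under scalar multiplication. We use two rules.

**(R1)** If $g$ is constant on a face of subsets of $D$ that contains $L$ and $L'$, then $e(L)\approx_2e(L')$.

To see this, add $a$ to every member of the face and let $t$ vary freely. On the resulting face, $f$ is a constant multiple of $I_{\{t\notin S\}}$ and $\psi=0$, so the face is flat. The measure $\langle L\rangle-\langle L'\rangle$ has zero mass and zero margins.

**(R2)** If $g$ is affine on a square $\{L,\,L+z,\,L+z',\,L+z+z'\}$, then

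$$e(L)+e(L+z+z')\approx_4e(L+z)+e(L+z').$$

Here we use two exchanges of cost $2$. One lies on the square with $a$ added, and the other on the square with $a$ and $t$ added.

Let $L$ and $L'$ differ in one element and have ranks $j$ and $j+1$. Let $i\equiv j\pmod 2$. By Eq. (2), the sets $L$, $L+c_i$ and $L'+c_i$ all have height $2^j$. Two uses of (R1) give $e(L'+c_i)\approx_4e(L)$. Likewise $e(L'+c_i')\approx_4e(L)$. Since $g$ vanishes on all supersets of $\{c_i,c_i'\}$, (R1) also gives $e(L'+c_i+c_i')\approx_2e(D)=0$.

The square $L',\ L'+c_i,\ L'+c_i',\ L'+c_i+c_i'$ has heights $2^{j+1},2^j,2^j,0$, so (R2) applies to it. Combining these relations gives

$$e(L')\approx_{14}2\,e(L).$$

For $L$ of rank $j$, put $\hat e(L)=2^{-j}e(L)$. A step from rank $j+1$ to rank $j$ then costs at most $14\cdot 2^{-j-1}$. The only set of rank $J$ is $\{s\}$, and the only set of rank $0$ is $\{1\}$. Summing the geometric series gives

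$$
\hat e(\{s\})\approx_{14}e(\{1\}),\qquad
\hat e(K+s)\approx_{14\cdot2^{-J}}\hat e(\{s\})\quad\text{for all }K\subseteq N.\tag{5}
$$

Now let $\omega=(K,K',u)$ be a swap, and set $\delta_\omega=2^{1-J-|K|}$. Since $|K|\ge1$, we have $\delta_\omega\le2^{-J}$. Adding $t$ to the four types in $\Sigma_\omega$ gives an exchange of cost $2$, because $f$ vanishes on inner types containing $t$. Hence

$$
\delta_\omega\Sigma_\omega\approx_{2\delta_\omega}\hat e(K-u+s)+4\hat e(K'+u+s)-2\hat e(K+s)-2\hat e(K'+s).
$$

The coefficients sum to $1$, and their absolute values sum to $9$. As $2+9\cdot14=128$, Eq. (5) gives

$$\hat e(\{s\})\approx_{128\cdot 2^{-J}}\delta_\omega\Sigma_\omega .$$

Let $\mathcal E_\omega$ be the corresponding list of exchanges, with sum $\hat e(\{s\})-\delta_\omega\Sigma_\omega$.

Finally, consider

$$
\eta_1=[\{1\}]-[\{1,t\}]-\langle\{1\}\rangle,\qquad \eta_2=\langle D\rangle-[D]+[D+t].
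$$

These are carried by the faces $\{S:L\subseteq S\subseteq L+a+t\}$ for $L=\{1\}$ and $L=D$, respectively. On each face, $f=g(L)I_{\{t\notin S\}}$ and $\psi=|L|\,I_{\{a\notin S\}}$. So $\eta_1$ and $\eta_2$ are exchanges of cost $2$, and $\Gamma=\eta_1+\eta_2+e(\{1\})$.

Let $\mathcal E$ consist of $\eta_1$, $\eta_2$ and the exchanges from Eq. (5) that sum to $e(\{1\})-\hat e(\{s\})$. Its cost is at most $18$, and Eq. (3) holds. Only $\eta_1$ and $\eta_2$ involve plain types, which gives the last claim. ∎

*Proof of Lemma 2.* Let $\tilde M$ induce $P$, and let $\tilde w$ be $W$ times its law of $S$. We use the following fact repeatedly. If two nonnegative measures have the same mass and margins, then any face that carries one also carries the other.

**Step 1: the untreated data.** Since $P(X=0\mid b)=1$, we have $b\notin S$ almost surely in $\tilde M$. The law of $Y_0$ is therefore $P(X=0,dy\mid b)$, as in $M$.

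Let $A_i$ be disjoint sets carrying the $\rho_i$, and put $\tilde\alpha_i(S)=W\Pr_{\tilde M}(S,\,Y_0\in A_i)$. Then $\tilde w=\sum_i\tilde\alpha_i$. By Eq. (1) at level $b$, the measures $\tilde\alpha_i$ and $\alpha_i$ have the same mass. By Eq. (1) at the other levels, they have the same margins.

Each class of the first two kinds lies on a flat face. For these classes, $\tilde\alpha_i$ lies on the same face and has the same integrals of $f$ and $\psi$ as $\alpha_i$. For a class of the second kind the face is a single point, so $\tilde\alpha_i=\alpha_i$.

Each $\tilde\alpha_\pi$ lies on the face $\{\overline K:K\subseteq N\}$. On this face $\psi=0$ and

$$f(\overline K)=2^{J+|K|}=2^J\sum_{Q\subseteq N}I_{\{Q\subseteq K\}} .$$

The support of $\alpha_\pi$ is a chain. So for every nonempty $Q\subseteq N$,

$$
\tilde\alpha_\pi\{S\supseteq Q\}\le\min_{z\in Q}\alpha_\pi\{S\ni z\}=\alpha_\pi\{S\supseteq Q\}.
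$$

Thus $\tilde\alpha_\pi\cdot f\le\alpha_\pi\cdot f$. In all, $\tilde w$ is carried by admissible types, and

$$
\tilde w\cdot\psi=w\cdot\psi,\qquad \tilde w\cdot f\le w\cdot f,\qquad \tilde w(\{z\})\ge1\ \text{ for } z\in D-1.\tag{6}
$$

**Step 2: the inner types.** Let $A_j'$ be disjoint sets carrying the $\sigma_j$, and put $\tilde\beta_j(S)=W\Pr_{\tilde M}(S,\,Y_1\in A_j')$. No admissible type is empty, so Eq. (1) implies that $Y_1\in\bigcup_jA_j'$ almost surely. Hence $\sum_j\tilde\beta_j=\tilde w$. Also by Eq. (1), $\tilde\beta_j$ has the same margins as $\beta_j$.

For $j\in\{\circ,+,-\}$ the margin at $a$ is zero, so $\tilde\beta_j$ lies on plain types. Its integral of $\psi$ is then the sum of its margins over $D$, which equals $\beta_j\cdot\psi$. These three classes account for all of $w\cdot\psi$. By Eq. (6), $\tilde\beta_S\cdot\psi=0$ for every other class.

Since $\psi>0$ on plain types, $\tilde\beta_S$ lies on inner types. Its mass is therefore its margin at $a$, namely $w(S)$. Having the mass and margins of $\beta_S$, it equals $\beta_S$.

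**Step 3: the plain types.** We now know that $\tilde w=w$ on inner types. The inequality $\tilde w\cdot f\le w\cdot f$ reduces to $\tilde w(\{1\})\le w(\{1\})=0$.

The measures $\tilde\beta_\pm$ lie on subsets of $D$. The only remaining admissible subset of $D$ that contains $1$ is $D$ itself. So $\tilde\beta_\pm(D)=1$, which exhausts the margins and gives $\tilde\beta_\pm=\beta_\pm$.

The singletons required by Eq. (6) must then come from $\tilde\beta_\circ$. They exhaust its margins on $D-1$. Its margins at $1$ and $t$ can only be supplied by $\{1,t\}$. Hence $\tilde\beta_\circ=\beta_\circ$.

Finally, each treated class has a set $Q_j$ of levels that meets each of its types exactly once. Take $D$ for $\beta_\circ$, $\{1\}$ for $\beta_\pm$, and $\{a\}$ for the others. For every Borel set $A\subseteq A'_j$,

$$\Pr\nolimits_{\tilde M}(Y_1\in A)=\sum_{z\in Q_j}P(X=1,\,Y\in A\mid z).$$

This identifies the law of $Y_1$. ∎

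*Proof of Lemma 3.* Choose $k$ such that $K=K_k^\pi$ and $K'=K_k^{\pi'}$ differ. Choose $u\in K\setminus K'$, and let $\omega=(K,K',u)$. We modify the two sums in Eq. (4).

In the untreated sum, replace $\eta^-$ by $\eta^+$ for each entry of $\mathcal E$ and $\mathcal E_\omega$, keeping the outcome law of its class. Masses and margins are preserved, so the observational distribution does not change. Then add

$$
\delta_\omega\big([\,\overline{K-u}\,]-[\,\overline K\,]\big)\otimes\tau+\delta_\omega\big([\,\overline{K'+u}\,]-[\,\overline{K'}\,]\big)\otimes\tau' .
$$

The result is nonnegative, because for $n\ge33$,

$$2(n!)^4\,\delta_\omega\le2(n!)^4\,2^{-2^n}\le\frac1{2(n+1)!}.$$

The added term leaves the law of $Y_0$ unchanged. It alters the untreated data only at level $u$, where it adds $\delta(\tau-\tau')$ with $\delta=\delta_\omega/W$. By Eq. (3), the new measure on types is $w+\Gamma$.

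In the treated sum, replace $\beta_\circ$ by $[D+t]$ and $\beta_+$ by $\sum_{z\in D}[\{z\}]$. Both replacements preserve margins, so the treated data do not change. The new measure on types is again $w+\Gamma$, which has mass $W$.

The two modified laws therefore define an IV model $M^+$. The class with outcome law $\sigma_+$ now has probability

$$\frac{|D|}W\ge\frac{m-3}{m+16}\ge1-\frac{19}m .$$

Using $\beta_-$ in place of $\beta_+$ gives $M^-$. ∎

*Proof of Lemma 4.* Let $V\subseteq\mathbb R^d$ be a linear subspace of least dimension $r$ such that $I_V=I\cap\phi^{-1}(V)$ has positive length. Since $\phi$ never vanishes, $r\ge1$. The image under $\phi$ of Lebesgue measure on $I_V$ gives no mass to proper subspaces of $V$. We can therefore choose points $\xi_1,\dots,\xi_{rk^3}$ in its support, one at a time, so that every $r$ of them form a basis of $V$.

By continuity, there is $\varepsilon>0$ with the following property. Take any $r$ indices $j$, and any $\zeta_j,\zeta_j'\in V$ within $\varepsilon$ of $\xi_j$. Then the equation

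$$\sum_j\gamma_j\zeta_j'=\frac1r\sum_j\zeta_j\tag{7}$$

has a solution with all $\gamma_j\in[0,2/r]$.

For $i\le k$ and $j\le rk^3$, choose pairwise disjoint Borel sets $A_{ij}\subseteq I_V$ of positive length on which $\|\phi-\xi_j\|\le\varepsilon$. This is possible because Lebesgue measure has no atoms. Write $U(A)$ for the uniform law on $A$, and set

$$\rho_i=\frac1{rk^3}\sum_jU(A_{ij}).$$

Fix a partition with fewer than $k$ cells. Assign each $A_{ij}$ to a cell containing at least a fraction $1/k$ of its length. For each $j$, two indices $i\neq i'$ are assigned the same cell $B$. There are fewer than $k^3$ triples $(i,i',B)$, so one triple occurs for $r$ values of $j$.

For these $j$, let $\zeta_j$ and $\zeta_j'$ be the means of $\phi$ under $U(A_{ij}\cap B)$ and $U(A_{i'j}\cap B)$. Solve Eq. (7), and put

$$\tau=\frac1r\sum_jU(A_{ij}\cap B),\qquad\tau'=\sum_j\gamma_jU(A_{i'j}\cap B).$$

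These measures have equal integrals of $\phi$. The first coordinate of $\phi$ shows that $\tau'$ has mass one. The required dominations follow from $\gamma_j\le2/r$ and from $U(A\cap B)\le kU(A)$ for each set $A$ used. ∎

### Proof of Theorem 1

Take the $\rho_\pi$ from Lem. 4, with $k=n!$ and $I=[0.6,0.65]$. Let the other $\rho_i$ be uniform on disjoint subintervals of $(0.65,0.7]$.

Let $\sigma_-$ be uniform on $[0,1/m]$, and let $\sigma_+$ be uniform on $[1-1/m,1]$. Let the other $\sigma_j$ be uniform on disjoint subsets of $(1/m,1-1/m)$, each of positive length and symmetric about $1/2$. Since $\beta_+$ and $\beta_-$ have equal mass, $E[Y_1]=1/2$. Lem. 2 now gives (a).

For (b), apply Lem. 4 to $\mathcal B_0$, and use the resulting $\tau$ and $\tau'$ in Lem. 3. We have $\int_B\phi\,d(\tau-\tau')=0$ for every $B\in\mathcal B_0$. So $M^+$ and $M^-$ have the same summary as $M$, and exactly the same treated data. Moreover,

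$$
E_{M^+}[Y_1]\ge\Big(1-\frac{19}m\Big)\Big(1-\frac1m\Big)\ge1-\frac{20}m,\qquad E_{M^-}[Y_1]\le\frac{20}m .\tag{8}
$$

For (c), pass every $\rho_i$ and $\sigma_j$ through the kernel. Eq. (4) with these new laws induces $P(x,\bar y\mid z)$, and the means of $\sigma_\pm$ are unchanged. Each new $\rho_\pi$ puts mass at least $1/n!$ on some output value. There are fewer than $n!$ values, so two permutations share such a value. Apply Lem. 3 with $\tau=\tau'$ equal to the unit mass at that value. Both resulting models induce $P(x,\bar y\mid z)$ and satisfy Eq. (8). ∎

### Proofs of Theorems 2–3

We first bound the size of a dual solution. Let $\mu=\sum_{x,z}P(X=x,dy\mid z)$. Let $p_x(y)\in[0,1]^m$ be the vector of densities of the measures $P(X=x,dy\mid z)$ with respect to $\mu$. Write $\mathbf 1_S$ for the indicator vector of $S$, and $S^c$ for its complement in $\mathcal Z$.

Consider vectors $v$ with one coordinate $v_x(S)$ for each $x$ and each nonempty $S$. There are $r=2(2^m-1)$ coordinates. With the conventions $v_0(\emptyset)=0$ and $v_1(\emptyset)=1$, define

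$$
\begin{aligned}
\Lambda_x(y)&=\{\lambda\in\mathbb R^m:\ \lambda\cdot\mathbf 1_S\ge xy-v_x(S)\ \text{ for all } S\neq\emptyset\},\\
G(v)&=\max_S\{v_1(S)+v_0(S^c)\}+\sum_x\int\min_{\lambda\in\Lambda_x(y)}\lambda\cdot p_x(y)\,d\mu(y).
\end{aligned}
$$

The singleton constraints bound $\lambda$ from below, so each inner minimum is attained at a vertex.

**Lemma 5.** *Let $m\ge2$ and $H=(m+1)!$. If $P$ arises from an IV model, then $h(P)=G(v)$ for some $v$ with $\|v\|_\infty\le rH^r$.*

*Proof.* Let $\mathcal C$ consist of the pairs $(q,\nu)$ in which $q$ is a probability vector on types and the functions $\nu_{x,S}\ge0$, for $S\ne\emptyset$, satisfy $\sum_S\nu_{x,S}\mathbf 1_S=p_x$. We interpret $\nu_{x,S}$ as the subdensity of $Y_x$ among subjects with $\{z:X_z=x\}=S$.

By Eq. (1), $h(P)$ is the supremum of $q(\emptyset)+\sum_S\int y\,\nu_{1,S}\,d\mu$ over $\mathcal C$, subject to

$$\int\nu_{1,S}\,d\mu=q(S),\qquad\int\nu_{0,S}\,d\mu=q(S^c)\qquad(S\ne\emptyset).$$

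Here subjects of type $\emptyset$ are given $Y_1=1$. The Lagrangian of this problem is

$$\sum_Sq(S)\{v_1(S)+v_0(S^c)\}+\sum_x\sum_{S\neq\emptyset}\int\big(xy-v_x(S)\big)\nu_{x,S}\,d\mu .$$

The set $\mathcal C$ is convex, and it is compact when the $\nu_{x,S}$ carry the weak topology of $L^2(\mu)$. The minimax theorem (Sion 1958) allows the supremum over a compact convex set to be exchanged with the infimum over a convex set, when the function is continuous and affine in each argument. We then maximize pointwise in $y$ and apply finite linear programming duality. A measurable maximizer exists because there are finitely many bases. This gives $h(P)=\inf_vG(v)$. The function $G$ is finite and convex, hence continuous.

Let $\mathcal N$ be the finite set of linear forms in $v$ whose coefficients are integers with absolute sum at most $H$. Call a form $\ell$ *small* at $v$ if $|\ell(v)|\le H$. We claim that $G$ is affine on any segment along which each form in $\mathcal N$ is either constant or never small.

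For the first term of $G$, two entries of the maximum differ by a form in $\mathcal N$ plus a constant of absolute value at most $1$. So their order is fixed along the segment.

For the other terms, fix $x$ and $y$. Consider maximizing $\sum_S(xy-v_x(S))\nu_S$ subject to $\nu\ge0$ and $\sum_S\nu_S\mathbf 1_S=p_x(y)$. By Cramer's rule, any reduced cost times the determinant of its basis is an integer combination of $m+1$ objective coefficients, with weights of absolute value at most $m!$. It is thus a form in $\mathcal N$ plus a constant of absolute value at most $H$. Its sign is fixed along the segment. An optimal basis therefore remains optimal, which proves the claim.

Suppose that the forms small at $v$ do not span the dual space. Choose $v'\ne0$ on which they all vanish. Consider the maximal open interval of $\theta$ around $0$ on which no further form is small at $v+\theta v'$. This interval is not all of $\mathbb R$, since some coordinate form varies with $\theta$ and hence vanishes somewhere. On the interval, $G$ is affine and bounded below. So at some finite endpoint the value of $G$ is at most $G(v)$, and strictly more forms are small.

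After finitely many such steps, $r$ linearly independent forms are small. Their matrix has a nonzero integer determinant, and its cofactors are at most $H^{r-1}$ in absolute value. Hence $\|v\|_\infty\le rH^r$. The infimum of $G$ may thus be restricted to this compact box, where it is attained. ∎

Fix $v$ from Lem. 5, and let $\lambda_x(y)$ be a Borel choice of minimizing vertices. In any IV model, every subject satisfies

$$Y_1\le v_1(S)+\lambda_1(Y_1)\cdot\mathbf 1_S,\qquad 0\le v_0(S^c)+\lambda_0(Y_0)\cdot\mathbf 1_{S^c}.$$

Add these inequalities and take expectations. Every IV model $M'$, with observational distribution $P'$, satisfies

$$
E_{M'}[Y_1]\le\max_S\{v_1(S)+v_0(S^c)\}+\sum_{x,z}\int\lambda_{x,z}(y)\,P'(X=x,dy\mid z).\tag{9}
$$

When $P'=P$, the right side equals $h(P)$.

*Proof of Theorem 2.* (a) If a model inducing $P$ gave positive mass to the type $\emptyset$, we could change $E[Y_1]$ without changing $P$. So identification implies $\sum_zP(X=1\mid z)\ge1$, and some $z$ has $P(X=1\mid z)\ge1/m$. For this $z$, the summary determines the bound of (Manski 1990):

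$$E[YI_{\{X=1\}}\mid z]\le E[Y_1]\le E[YI_{\{X=1\}}\mid z]+P(X=0\mid z).$$

Its width is at most $1-1/m$.

(b) By Eq. (9), it suffices to choose the minimizers and the strata so that $\lambda_x$ is affine in $y$ on each cell of $\mathcal B_x$. We use the standard fact that a full-dimensional lattice simplex in $\mathbb R^m$ has volume at least $1/m!$ (De Loera, Rambau, and Santos 2010).

The polyhedron $\Lambda_0$ does not depend on $y$. At each vertex, choose $m$ linearly independent tight vectors $\mathbf 1_S$. Together with the origin, they span a lattice simplex inside both the unit cube and the inner normal cone of that vertex. These simplices have disjoint interiors, so $\Lambda_0$ has at most $m!$ vertices. Order the vertices, and group the values $y$ by their first minimizing vertex. This defines $\mathcal B_0$.

For $x=1$, consider $\Lambda=\{(\lambda,y)\in\mathbb R^{m+1}:\lambda\in\Lambda_1(y)\}$. Its constraint normals $(\mathbf 1_S,-1)$ span $\mathbb R^{m+1}$ because $m\ge2$, so every edge of $\Lambda$ contains a vertex. Intersect the inner normal cones of the vertices with the hyperplane whose last coordinate is $-1$. This gives full-dimensional lattice polytopes in the unit $m$-cube, with disjoint interiors.

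Triangulating these polytopes on their vertices produces at most $m!$ simplices in total. The edges at a vertex of $\Lambda$ correspond to the facets of its polytope, and each such facet contains a facet of a simplex. Hence $\Lambda$ has at most $(m+1)!$ edges.

Let $\lambda$ be a vertex of the slice $\Lambda_1(y)$. Then $(\lambda,y)$ lies in a face of $\Lambda$ of dimension at most one. If it is interior to an edge, then $y$ varies along that edge, since $\lambda$ is extreme in the slice. If it is a vertex of $\Lambda$, then $y$ increases along some incident edge, since $y$ is unbounded above on $\Lambda$. In both cases the point lies on an edge along which $\lambda$ is an affine function of $y$. Order these edges, and group the values $y$ by the first one that contains a minimizer. This defines $\mathcal B_1$.

Both partitions are Borel. Replacing $Y$ by $1-Y$ gives the statement for $l$. ∎

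*Proof of Theorem 3.* (a) Take $M$ from Thm. 1 with $\phi=(1,y)$. Apply Lem. 3 with $\tau=\rho_\pi$ and $\tau'=\rho_{\pi'}$ for any $\pi\ne\pi'$. Let $P'$ be the common observational distribution of $M^+$ and $M^-$. Then $\mathrm{TV}(P,P')\le2^{-J}$, and Eq. (8) gives the claims about $P'$.

(b) By Cramer's rule, every vertex of $\Lambda_x(y)$ with $y\in[0,1]$ satisfies $\|\lambda\|_\infty\le m!\,(rH^r+1)$. Eq. (9) then gives

$$h(P')-h(P)\le2m\cdot m!\,(rH^r+1)\,\mathrm{TV}(P,P')\le4rH^{r+1}\,\mathrm{TV}(P,P').$$

We have $r+1<2^{m+1}$ and $H\le2^{m(m+1)/2}$. Hence, for $m\ge2$,

$$\log_2(4rH^{r+1})\le m+3+m(m+1)2^m\le m^22^{m+1}.$$

Exchanging $P$ and $P'$, and replacing $Y$ by $1-Y$, completes the proof. ∎

### Proof of Theorem 4

In the model built for Thm. 1, $E[Y_1]=1/2$ and $E[Y_0]=1/2+\Delta$ with $\Delta\in[0.1,0.2]$.

(a) Both sharp bounds are single points, so the clipped indices equal the true means. Arm $1$ is played only during initialization, and the regret is at most $\Delta$.

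(b) We use the standard change-of-measure bound (Lai and Robbins 1985; Burnetas and Katehakis 1996), in the following form. Suppose two bandit instances differ only in one arm, whose laws are $F$ and $F'$. Suppose this arm is suboptimal in the first instance and uniquely optimal in the second. If an algorithm is consistent on both, then its number $n_T$ of pulls of that arm in the first instance satisfies

$$\liminf_{T\to\infty}\frac{E[n_T]}{\log T}\ge\frac1{\mathrm{KL}(F\,\|\,F')}.$$

Take $M^+$ from the proof of Thm. 1(b). For $\Delta/0.3<\theta<1$, let $M_\theta=(1-\theta)M+\theta M^+$. This model has the same summary as $M$ and the same law of $Y_0$. Since $m\ge100$, Eq. (8) gives

$$E_{M_\theta}[Y_1]\ge 1/2+0.3\,\theta>E[Y_0].$$

Let $F$ and $F_\theta$ be the laws of $Y_1$ in $M$ and $M_\theta$. Since $F_\theta\ge(1-\theta)F$,

$$\mathrm{KL}(F\,\|\,F_\theta)\le-\log(1-\theta)\le\frac{\theta}{1-\theta}.$$

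Therefore $\liminf_T E[R_T]/\log T\ge\Delta(1-\theta)/\theta$. Letting $\theta$ decrease to $\Delta/0.3$ gives the lower bound $0.3-\Delta\ge0.1$. ∎
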